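# Exact Contraction Exponents for Pyramid Quantile Regression at Moderate Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyramid quantile regression comes with a posterior consistency theorem, but no rate for the fitted quantile planes. We study how far that theorem can be strengthened. We consider smooth positive conditional densities on a bounded interval, a fixed smooth centring distribution, and dyadic pyramids with polynomially growing Beta parameters and $k=n^{\kappa+o(1)}$ cells. For $1/5<\kappa<2/5$, the posterior of the planes contracts uniformly at the rate $(nk)^{-1/3}+(k/n)^{2/3}$ and no faster, up to factors $n^{o(1)}$. When $\kappa<1/3$, our lower bounds require the truth to differ from the centring distribution. The best exponent over $\kappa\le4/9$ is exactly $4/9$, attained at $\kappa=1/3$, and no $\kappa<1/2$ gives the uniform root-$n$ rate. For $1/3\le\kappa<2/5$, equal-tailed credible intervals for a regression coefficient have coverage tending to zero, even when the data come from the centring distribution itself. The same failure occurs for $1/5<\kappa<1/3$ under a non-degeneracy condition.

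## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) describes the $\tau$th quantile of a response $Y$, given covariates $\mathbf x\in\mathbb R^P$, by a plane. When the conditional densities are smooth and positive, minimising the check loss estimates this plane from $n$ observations with an error of order $n^{-1/2}$. Several Bayesian methods fit many planes together, in order to prevent crossing and to share information between levels. Yang and Tokdar (2017) do so with Gaussian processes and prove weak consistency. Feng, Chen and He (2015) interpolate a likelihood from finitely many planes, and justify it by letting their number grow at a fixed sample size.

Rodrigues, Dortet-Bernadet and Fan (2016) introduced pyramid quantile regression (PQR), which combines an interpolated likelihood with the quantile pyramid prior of Hjort and Walker (2009). Their Proposition 2 gives Hellinger consistency when the number $k$ of cells satisfies $k\to\infty$ and $k/n\to0$. Their simulations show small errors and nearly nominal coverage. An and MacEachern (2023) extend the construction to nonlinear regression.

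There are reasons to expect the root-$n$ rate and valid credible intervals. Suitable Pólya trees have both properties for the distribution function (Castillo 2017). Hjort and Walker (2009) prove a Bernstein–von Mises theorem for pyramids of fixed depth under a multinomial substitute likelihood. On the other hand, a fixed number of misspecified split points is a classical source of cube-root rates (Kim and Pollard 1990; Banerjee and McKeague 2007). One might hope that this effect disappears once $k$ is large enough to make the interpolation bias negligible. We know of no published rate for the quantiles under the PQR likelihood with growing $k$.

We obtain three results, under the smoothness and prior conditions of Section 3.1. First, we find the exact contraction exponent when $k=n^{\kappa+o(1)}$ with $1/5<\kappa<2/5$. The rate contains a term $(k/n)^{2/3}$ which grows with $k$ and is present without any misspecification. Second, we show that in this range the posterior of a coefficient is polynomially narrower than its distance from the truth. Third, we give a lower bound for every $\kappa<1/2$. The negative statements need no further assumption when $\kappa\ge1/3$, and a non-degeneracy assumption otherwise.

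Our proofs borrow ideas from the study of random media. The exponent comes from a balance of the type used by Imry and Ma (1975). Invariance of the environment under shifts is used to locate minimal surfaces by Dembin, Elboim, Hadas and Peled (2024), and in Brownian potentials by Dembin, Elboim and Peled (2025) and Otto, Palmieri and Wagner (2025). Bounding fluctuations from below by perturbing the environment follows Aizenman and Wehr (1990) and Chatterjee (2019). The PQR likelihood has no exact shift invariance, and the strength of its noise depends on the parameter. Much of our work is to construct approximate versions of these tools.

Section 2 recalls the model, Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Regression with finite quantile pyramids

### 2.1 The prior

A pyramid of depth $M$ generates the quantiles of a distribution on $[0,1]$ at the levels $\tau_j=j/k$, where $k=2^M$. At stage $m\le M$, each interval between existing quantiles is split at an independent $\mathrm{Beta}(\alpha_m,\alpha_m)$ fraction of its length.

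PQR places independent pyramids at $d=P+1$ affinely independent pivots. As in the consistency theory of Rodrigues et al. (2016), we suppose that the covariates lie in the convex hull of the pivots. A covariate is then described by its barycentric coordinates $w$, a point of the unit simplex $\mathcal W\subset\mathbb R^d$.

Let $g_w$ be the centring density at $w$, with distribution function $G_w$. The pyramid at each pivot is transformed by the centring quantile function at that pivot. The $d$ resulting quantiles at level $\tau_j$ form a vector $\theta_j\in\mathbb R^d$, and the $\tau_j$th quantile plane is $w\mapsto w\cdot\theta_j$. Its intercept and slopes all have the form $\mathbf c\cdot\theta_j$ with $\mathbf c\ne0$.

### 2.2 Likelihood and posterior

Between consecutive planes, the centring density is rescaled to have mass $1/k$:
$$
f_\theta(y\mid w)=\frac{g_w(y)}{k\{G_w(w\cdot\theta_j)-G_w(w\cdot\theta_{j-1})\}},\qquad w\cdot\theta_{j-1}<y\le w\cdot\theta_j .
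$$
Uniform centring gives linear interpolation of the quantiles. Truncated normal centring gives the piecewise normal likelihood of PQR on a bounded interval. We write $\Pi_n$ for the posterior given independent observations $(W_i,Y_i)$, $i\le n$.

## 3 Contraction rates and coverage

### 3.1 Conditions

The dimension $d$ is fixed, and the following conditions are assumed throughout.

**(H1)** The matrix $\mathbb E[WW^\top]$ is nonsingular.

**(H2)** $Y=W\cdot\beta(U)$, where $U$ is uniform on $[0,1]$ and independent of $W$. Each coordinate of $\beta$ is a $C^\infty$ bijection of $[0,1]$ with strictly positive derivative. We write $f^*_w$ and $F^*_w$ for the conditional density and distribution function.

**(H3)** The function $(w,y)\mapsto g_w(y)$ is fixed, positive and $C^\infty$ on $\mathcal W\times[0,1]$, and $1\le\alpha_m\le Cm^C$ for some $C$.

**(H4)** $k=2^{M_n}\to\infty$ and $\log k/\log n\to\kappa\in[0,1/2)$.

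By (H2) the linear quantile model is true at every level. Condition (H3) includes the PQR default $\alpha_m=2m$, as well as $\alpha_m=m^3$. At a level $\tau$ we sometimes also assume:

**(N)** Almost surely, $\partial_y\log\{f^*_W(y)/g_W(y)\}\neq0$ at $y=W\cdot\beta(\tau)$.

For example, (N) holds at every level if the centring is uniform and every coordinate of $\beta$ equals $(u+u^2)/2$.

### 3.2 The exact exponent

Put
$$
\gamma=\min\Big\{\frac{1+\kappa}3,\ \frac{2(1-\kappa)}3\Big\},\qquad \mathrm{Err}(\theta)=\max_j|\theta_j-\beta(\tau_j)| .
$$
Fix a dyadic level $\tau\in(0,1)$ and a vector $\mathbf c\neq0$. Limits of posterior probabilities are in probability under the true distribution.

**Proposition 1.** *Let $1/5<\kappa<2/5$ and $\eta>0$.*

*(i) We have $\Pi_n(\mathrm{Err}>n^{-\gamma+\eta})\to0$.*

*(ii) If $\kappa\ge1/3$, or if (N) holds at $\tau$, then*
$$
\Pi_n\big(|\mathbf c\cdot\theta_{k\tau}-\mathbf c\cdot\beta(\tau)|\le n^{-\gamma-\eta}\big)\to0 .
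$$

Under the conditions of (ii), the posterior median of the coefficient therefore has error $n^{-\gamma+o_P(1)}$. The posterior spread does not reflect this error.

**Proposition 2.** *Under the conditions of Proposition 1(ii), there is $c>0$ such that the equal-tailed credible interval for $\mathbf c\cdot\theta_{k\tau}$, at any fixed credibility level in $(0,1)$, has length $O_P(n^{-\gamma-c})$. The probability that it contains $\mathbf c\cdot\beta(\tau)$ tends to zero.*

For $\kappa\ge1/3$ both propositions allow $f^*=g$, in which case the likelihood is correctly specified at every depth.

### 3.3 A lower bound at other depths

**Proposition 3.** *Let $0\le\kappa<1/2$. If $\kappa<1/3$, suppose that $f^*_W\ne g_W$ with positive probability. Then, for every $\eta>0$,*
$$
\Pi_n\big(\mathrm{Err}\le n^{-\max(\gamma,\kappa)-\eta}\big)\to0 .
$$

The exponent $\max(\gamma,\kappa)$ is always below $1/2$, and it is at most $4/9$ when $\kappa\le4/9$. Proposition 1 shows that $4/9$ is attained at $\kappa=1/3$. Up to factors $n^{o(1)}$, the results for $f^*\ne g$ are as follows.

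| Range of $\kappa$ | Lower bound on Err | Matching upper bound |
|---|---|---|
| $[0,1/5]$ | $(nk)^{-1/3}$ | not claimed |
| $(1/5,1/3]$ | $(nk)^{-1/3}$ | yes |
| $[1/3,2/5)$ | $(k/n)^{2/3}$ | yes |
| $[2/5,1/2)$ | $1/k$ | not claimed |

### 3.4 Origin of the exponent

The following heuristic guides the proofs. At each plane the fitted log-density has a jump of size about $J=1/k+\sqrt{k/n}$. The first term comes from the slope of $f^*/g$, and the second from sampling noise in the cell widths.

Displacing the planes smoothly by $x$ lowers the expected log-likelihood by about $nx^2$. It also moves about $knx$ observations across the jumps, which produces a fluctuation of size $J\sqrt{knx}$. The two effects balance at $x=(kJ^2/n)^{1/3}$.

## 4 Discussion

At the depths considered here, consistency of PQR cannot be strengthened to root-$n$ contraction of the planes. Adding quantiles reduces the jumps caused by misspecification but enlarges those caused by noise, and the best compromise in the range $\kappa\le 4/9$ loses a factor $n^{1/18+o(1)}$. Since $100^{1/18}\approx1.3$, this is compatible with the good small-sample results of Rodrigues et al. (2016).

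We have determined exponents only, and have no matching upper bound outside $1/5<\kappa<2/5$. We make no claim for $\kappa\ge1/2$, for unbounded responses, or for centring parameters with a hyperprior. It would also be useful to know whether exponentially growing $\alpha_m$, or a likelihood without jumps, restores valid root-$n$ inference.

## References

Aizenman, M. and J. Wehr (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 489–528.

An, H. and S. N. MacEachern (2023). A process of dependent quantile pyramids. arXiv:2306.02126.

Anthony, M. and J. Shawe-Taylor (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47, 207–217.

Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. *Ann. Statist.* 35, 543–574.

Bobkov, S. G. and M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 1028–1052.

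Castillo, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2074–2102.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2140–2171.

Dembin, B., D. Elboim, D. Hadas and R. Peled (2024). Minimal surfaces in random environment. arXiv:2401.06768.

Dembin, B., D. Elboim and R. Peled (2025). Minimal surfaces in strongly correlated random environments. arXiv:2504.10379.

Feng, Y., Y. Chen and X. He (2015). Bayesian quantile regression with approximate likelihood. *Bernoulli* 21, 832–850.

Hjort, N. L. and S. G. Walker (2009). Quantile pyramids for Bayesian nonparametrics. *Ann. Statist.* 37, 105–131.

Imry, Y. and S.-K. Ma (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1399–1401.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

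Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Otto, F., M. Palmieri and C. Wagner (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

Rodrigues, T., J.-L. Dortet-Bernadet and Y. Fan (2016). Pyramid quantile regression. arXiv:1606.05407.

Yang, Y. and S. T. Tokdar (2017). Joint estimation of quantile planes over arbitrary predictor spaces. *J. Amer. Statist. Assoc.* 112, 1107–1120.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that may change. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^{\eta'}B$ w.o.p. for every $\eta'>0$. Probability bounds are uniform in the deterministic objects involved, so they can be applied to polynomially many choices together.

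Besides the Bernstein, Rosenthal and Gaussian concentration inequalities, we use three standard results.

* **Relative deviations** (Anthony and Shawe-Taylor 1993). Uniformly over a fixed VC class, the empirical frequency of a set of probability $p$ differs from $p$ by $O_P(\sqrt{p\log n/n}+\log n/n)$.
* **Poincaré inequality** (Last and Penrose 2017, Chapter 18). A square-integrable functional $F$ of a Poisson process with intensity $\nu$ satisfies $\mathrm{Var}\,F\le\mathbb E\int(D_xF)^2\nu(dx)$. Here $D_xF$ is the change in $F$ when the point $x$ is added.
* **Transport inequality** (Bobkov and Ledoux 2000). Let $\Theta$ have density proportional to $e^{H}$ on a convex set, with $\nabla^2H[v,v]\le-A\|v\|^2$ for a Euclidean norm. Then $W_2^2(\Theta',\Theta)\le(2/A)\mathrm{KL}(\Theta'\|\Theta)$ for every probability measure $\Theta'$.

### A.1 Local form of the likelihood

A *path* is a sequence $\delta_0,\dots,\delta_k\in\mathbb R^d$ with $\delta_0=\delta_k=0$. We parametrise the model by $\delta_j=\theta_j-\beta(\tau_j)$. Put $\dot\delta_j=k(\delta_j-\delta_{j-1})$ and
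$$
\|\delta\|_\infty=\max_j|\delta_j|,\qquad\|\delta\|^2=\frac1k\sum_{j=1}^k|\dot\delta_j|^2,\qquad\|\delta\|_*=\sum_{j=1}^{k-1}|\dot\delta_{j+1}-\dot\delta_j| .
$$
Then
$$
\|\delta\|_\infty\le\|\delta\|\le\max_j|\dot\delta_j|\le\min\big(\|\delta\|_*,\ \sqrt k\|\delta\|,\ 2k\|\delta\|_\infty\big).
$$
Let $\mathcal R=\{\max_j|\dot\delta_j|\le c_0\}$ for a sufficiently small constant $c_0$. Its elements are admissible parameters.

We describe an observation by $(w,u)$, where $u=F^*_w(y)$, and write $\mu$ for the law of $(W,U)$. Define
$$
\psi(w,u)=\log\frac{g_w}{f^*_w}(w\cdot\beta(u)),\quad\psi'_j=\partial_u\psi(w,\tau_j),\quad z_j=\frac{w}{w\cdot\beta'(\tau_j)},\quad A_j=\mathbb E_W[z_jz_j^\top].
$$
By (H1), the $A_j$ are uniformly positive definite. The $j$th plane becomes the surface $u=\tau_j+s_j$, where
$$
s_j=F^*_w(w\cdot\theta_j)-\tau_j=z_j\cdot\delta_j+O(|\delta_j|^2).
$$
Put $e_j=k(s_j-s_{j-1})$. On the cell $C^\delta_j=\{\tau_{j-1}+s_{j-1}<u\le\tau_j+s_j\}$, the function $l_\delta=\log(f_\theta/f^*)$ equals $\psi-\Lambda^\delta_j$, where
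$$
\Lambda^\delta_j(w)=\log(1+e_j)+\log\int_0^1\exp\psi\Big(w,\tau_{j-1}+s_{j-1}+x\frac{1+e_j}k\Big)dx .
$$

Call a quantity *regular* if, on $\mathcal R$, it is a fixed smooth function of $(w,\tau_j,1/k,\delta_j,\dot\delta_j)$ with bounded derivatives. Writing the difference quotient $e_j$ as the integral of a derivative shows that $e_j$ and $\Lambda^\delta_j$ are regular. Taylor expansion gives, on $\mathcal R$,
$$
\begin{aligned}
\nabla\Lambda_j^0\,a&=k(z_j\cdot a_j-z_{j-1}\cdot a_{j-1})+\psi'_j\,z_j\cdot a_j+O\big((|a_j|+|\dot a_j|)/k\big),\\
\Lambda^\delta_j-\Lambda^0_j&=z_j\cdot\dot\delta_j+O(|\dot\delta_j|^2+\|\delta\|_\infty),\qquad \Lambda^0_{j+1}-\Lambda^0_j=\psi'_j/k+O(k^{-2}),\\
|l_\delta|&\le C(|\dot\delta_j|+\|\delta\|_\infty+1/k)\quad\text{on }C^\delta_j .
\end{aligned}\tag{1}
$$
Let $\bar l_\delta=l_\delta-l_0$, $K(\delta)=-\mu l_\delta$ and $\mathcal Q=\nabla^2K(0)$. Let $\pi$ be the prior density of $\delta$.

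**Lemma 1.** *Let $v$ be any path. In (b), (d) and (e), let $\delta,\delta+a\in\mathcal R$.*

*(a) If $y_j=f_j(w)w$ with $c\le f_j\le C$ and $|f_j-f_{j-1}|\le C/k$, then*
$$k\sum_j\mathbb E_W(y_j\cdot v_j-y_{j-1}\cdot v_{j-1})^2\asymp\|v\|^2 .$$
*Moreover $\mathcal Q(v,v)\asymp\|v\|^2$ and $\mathcal Q(v,v)=k^{-1}\sum_j\dot v_j^\top A_j\dot v_j+O(\|v\|\|v\|_\infty)$.*

*(b) We have $|\nabla K(0)v|\le Ck^{-2}\|v\|$ and*
$$
K(\delta+a)-K(\delta)=\nabla K(0)a+\mathcal Q(a,\delta)+\tfrac12\mathcal Q(a,a)+O\big(\max_j|\dot a_j|\,(\|\delta\|+\|a\|)^2\big).
$$

*(c) If $\mathcal Q(a,v)=\sum_{0<j<k}q_j\cdot v_j$ for all $v$, then $\sum_j|q_j|\asymp\|a\|_*$.*

*(d) We have $|\mu\bar l_\delta|+\mu\bar l_\delta^{\,2}\le C(\|\delta\|^2+\|\delta\|_\infty/k)$.*

*(e) We have $|\log\pi(0)|\le k(\log n)^C$ and $|\log\pi(\delta)-\log\pi(0)|\le k(\log n)^C\|\delta\|$.*

*Proof.* Over an interval, the logarithm of the average of $e^\psi$ minus the average of $\psi$ vanishes to second order in the length. Since $\sum_je_j=0$, it follows that
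$$
K(\delta)=\frac1k\sum_j\mathbb E_W\big[(1+e_j)\log(1+e_j)-e_j+k^{-2}\times\text{a regular term}\big].\tag{2}
$$

(a) Denote the displayed sum by $S$. Clearly $S\le C\|v\|^2$. Cauchy–Schwarz gives $\mathbb E_W(y_j\cdot v_j)^2\le S$, so $\|v\|^2_\infty\le CS$ by (H1). Also $y_j\cdot\dot v_j=k(y_j\cdot v_j-y_{j-1}\cdot v_{j-1})+O(\|v\|_\infty)$, so $\|v\|^2\le CS$. By (2), $\mathcal Q(v,v)$ equals $S$ with $y_j=z_j$, up to $O(k^{-2}\|v\|^2)$. This gives the claims about $\mathcal Q$.

(b) Only the last term of (2) contributes to $\nabla K(0)$. Regularity gives $|\nabla^3K[a,v,v]|\le C\max_j|\dot a_j|\,\|v\|^2$ on the convex set $\mathcal R$. Expand $\nabla K(\delta+xa)a$ about the origin and integrate over $0\le x\le1$.

(c) By (2), $\mathcal Q$ is an average of quadratic forms in $(v_j,\dot v_j)$, with bounded coefficients whose increments in $j$ are $O(1/k)$. Summation by parts gives
$$
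q_j=A_j(\dot a_j-\dot a_{j+1})+O\big((|\dot a_j|+|\dot a_{j+1}|+\|a\|_\infty)/k\big).
$$
Hence $\sum|q_j|\le C\|a\|_*$ and $\|a\|_*\le C\sum|q_j|+C\|a\|$. Finally, $c\|a\|^2\le\mathcal Q(a,a)\le\|a\|\sum|q_j|$.

(d) The bound on the mean follows from (b). On $C^\delta_j\cap C^0_j$ we have $|\bar l_\delta|\le C(|\dot\delta_j|+\|\delta\|_\infty)$. Elsewhere a term $C/k$ must be added, on a set of total measure at most $Ck\|\delta\|_\infty$.

(e) At a pivot $w$, let $\Delta_I$ be the increment of $G_w(w\cdot\theta_j)$ over a dyadic interval $I$ of levels. The log-prior of this pivot consists of the Beta normalising constants, the Jacobian $\sum_j\log g_w(w\cdot\theta_j)$, and a linear combination of the $\log\Delta_I$ with coefficients $O(M^C)$. On $\mathcal R$ we have $\Delta_I\asymp|I|$. The change in $\log\Delta_I$ between $0$ and $\delta$ is at most $C\|\delta\|_\infty$ plus $C$ times the average of $|\dot\delta_j|$ over $I$. Stage $m$ therefore contributes $O(M^C2^m\|\delta\|)$, and we sum over $m$. $\square$

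### A.2 Localisation

Let $N$ be a Poisson process with intensity $n\mu$. We write $Nf$ for the sum of $f$ over its points, and a tilde denotes a process minus its own intensity. Define
$$
Z_N(h)=\int e^{N\bar l_\delta}h(\delta)\,d\delta,\qquad\varepsilon_n=(\log n)^3\Big(\frac1k+\sqrt{\frac kn}\Big),\qquad r=\Big(\frac{k\varepsilon_n^2}n\Big)^{1/3}=n^{-\gamma+o(1)} .
$$
Sets are identified with their indicators.

A family of *strip functions* has the form $f_\vartheta=\varphi_\vartheta1_{S_\vartheta}$, where $S_\vartheta=\{p_\vartheta(w)<u\le p'_\vartheta(w)\}$. The parameter $\vartheta$ ranges over a bounded set of fixed dimension, $|\varphi_\vartheta|\le n^C$, and $\varphi,p,p'$ are $n^C$-Lipschitz in $\vartheta$. Below, $\vartheta$ consists of at most three consecutive $\delta_j$.

**Lemma 2.** *For a Poisson process with intensity at most $2n\mu$, or for the original sample, w.o.p. and for all $\vartheta$,*
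$$
|\tilde Nf_\vartheta|\le(\log n)^2(\|f_\vartheta\|_\infty+n^{-3})\big(1+\sqrt{n\mu S_\vartheta}\big).
$$

*Proof.* Split the family into $O(\log^2n)$ classes, on each of which the last two factors are constant up to a factor two. In each class take a net of mesh $n^{-C'}$, with $C'$ large. Bernstein's inequality gives the bound at all net points, with $C(\log n)^{3/2}$ in place of $(\log n)^2$.

A function differs from the one at its net point by at most $n^{-5}$, except in two strips of width $n^{-2}$ determined by that net point. W.o.p. each such strip contains at most $(\log n)^{3/2}$ points, and there are at most $4n$ points in all. This proves the Poisson case. For the sample, condition on the total being $n$, an event of probability at least $cn^{-1/2}$. $\square$

**Lemma 3.** *Let $\kappa>0$. Then $\Pi_n(\|\delta\|>\varepsilon_n/2)\to0$, and w.o.p.*
$$
Z_N(\mathcal R\cap\{\|\delta\|>\varepsilon_n/2\})\le e^{-cn\varepsilon_n^2}Z_N(\mathcal R).
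$$

*Proof.* Apply Lemma 2 cell by cell. By (1), w.o.p. and uniformly on $\mathcal R$,
$$|\tilde Nl_\delta|\le C(\log n)^2\sqrt{nk}\,(\|\delta\|+1/k).$$
Lemma 1 gives $K(\delta)-K(0)\ge c\|\delta\|^2-Ck^{-2}\|\delta\|$ when $c_0$ is small. Thus $N\bar l_\delta\le-cn\|\delta\|^2$ if $\delta\in\mathcal R$ and $\|\delta\|>\varepsilon_n/2$.

On $\{\|\delta\|\le1/n\}$ we have $N\bar l_\delta\ge-o(n\varepsilon_n^2)$. This set has volume at least $n^{-Ck}=e^{-o(n\varepsilon_n^2)}$, while $\mathcal R$ has volume at most one. The bound on $Z_N$ follows.

By Lemma 1(e), the same argument applies to $\Pi_n$ on $\mathcal R$. It also shows that the marginal likelihood ratio against the truth is w.o.p. at least $\exp(-n^{1+o(1)}\varepsilon_n^2)=e^{-o(n/k)}$.

It remains to exclude $\mathcal R^c$. We claim that for each $\delta\notin\mathcal R$ there is an intersection $S$ of at most three half-spaces in $(w,y)$ whose model and true probabilities satisfy
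$$
|p-p^*|\ge c(p+p^*+1/k).\tag{3}
$$
By (H1), for each $x\ne0$ one of the two half-spaces $\{\pm w\cdot x\ge c|x|\}$ has probability at least $c$. Call it $H_x$. Fix a constant $c'$ much smaller than $c_0$.

If some $|\delta_j|>c'$, take $S=\{w\in H_{\delta_j},\,y\le w\cdot\theta_j\}$. Then $|p-p^*|\ge c$.

Otherwise, choose $j$ with $|\dot\delta_j|>c_0$, and let $S$ be the part of the $j$th cell with $w\in H_{\dot\delta_j}$. The mean value theorem gives
$$1+e_j=(1+z_j\cdot\dot\delta_j+O(1/k))(1+O(c'+1/k)).$$
So on this half-space $e_j$ has constant sign and $|e_j|\ge c$. This proves (3).

Let $\Omega$ be the event that every such intersection has empirical frequency within $\frac c2(p^*+1/k)$ of $p^*$, with $c$ as in (3). Its true probability tends to one by the relative deviation bound. Under any $\delta\notin\mathcal R$, its probability is at most $2e^{-cn/k}$ by (3) and Bernstein's inequality. By Fubini, the posterior numerator over $\mathcal R^c$, multiplied by $1_\Omega$, has expectation at most $2e^{-cn/k}$. Comparison with the denominator finishes the proof. $\square$

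### A.3 Changing the data

From now on $\rho$ is a scale with $n^{-1/2}\le\rho\le\varepsilon_n$. Put
$$
\mathcal K=\mathcal K_\rho=\{\|\delta\|_\infty\le\rho,\ \|\delta\|\le\varepsilon_n\},\quad\varepsilon=\min(\varepsilon_n,2k\rho),\quad b=\frac{1+k\varepsilon}{\sqrt n}+\varepsilon^2+\frac\rho k .
$$
We require $\sqrt k\,\varepsilon\to0$, which is automatic when $\kappa>0$.

A *weight* is a bounded deterministic function $h\ge0$ with $\int h>0$, supported in a fixed dilate $C\mathcal K$. On this dilate $\|\delta\|\le C\varepsilon$, so it lies in $\mathcal R$. There the numbers $m_j=|\dot\delta_j|+\rho+1/k$ satisfy
$$\sum_j m_j\le C(1+k\varepsilon),\qquad\sum_j m_j^2\le Ck\varepsilon_n^2 .$$

**Lemma 4.** *(a) The sample can be coupled with $N$ so that, for each weight,*
$$\log\int h\,d\Pi_n=\log Z_N(h)+\Xi+O_\prec(\sqrt n\,b),$$
*where the random variable $\Xi$ does not depend on $h$.*

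*(b) Let $|\phi|\le1/2$. A Poisson process $N'$ with intensity $n(1+\phi)\mu$ can be coupled with $N$ so that, for each weight, w.o.p.*
$$
\big|\log Z_{N'}(h)-\log Z_N\big(he^{n\mu(\phi\bar l_\delta)}\big)\big|\le C\log^2n+Cn\sup_{C\mathcal K}\mu(|\phi|\bar l_\delta^{\,2}).
$$

*Proof.* Suppose that $\Theta$ is a probability measure independent of a process $X_\delta$, and that $\mathbb Ee^{\pm X_\delta}\le e^V$. Markov's inequality for both signs, together with $\int e^Xd\Theta\ge1/\int e^{-X}d\Theta$, gives
$$
\Big|\log\int e^{X_\delta}d\Theta\Big|\le V+\log^2n\quad\text{w.o.p.}\tag{4}
$$

For (a), use the first $n$ and the first $n'\sim\mathrm{Poisson}(n)$ terms of one independent sequence. Condition on $n'$ and on the common points, and let $X_\delta$ be the sum of $\bar l_\delta$ over the remaining $|n-n'|\prec\sqrt n$ points. By Lemma 1(d), (4) applies with $V=C|n-n'|(\varepsilon^2+\rho/k)$. By Lemma 1(e), replacing the prior by a constant costs $O_\prec(k\varepsilon)$.

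For (b), write $N=N_0+N_-$ and $N'=N_0+N_+$, where the three processes are independent and $N_\pm$ have intensities $n\phi_\pm\mu$. Take $\Theta$ proportional to $h\exp\{N_0\bar l_\delta+n\mu(\phi_+\bar l_\delta)\}$, and apply (4) to $X_\delta=\tilde N_+\bar l_\delta$ and to $X_\delta=\tilde N_-\bar l_\delta$. $\square$

The next lemma is the approximate shift invariance.

**Lemma 5.** *Let $a$ be a deterministic path with $\|a\|_*\le C\rho$. There are a copy $N^a$ of $N$ and a random variable $\Xi_a$, with $|\mathbb E\Xi_a|\le Cn\rho/k^2$, such that for each weight*
$$
\log Z_N\big(h(\cdot-a)\big)=\log Z_{N^a}\big(he^{-n\mathcal Q(a,\cdot)}\big)-\frac n2\mathcal Q(a,a)+\Xi_a+O_\prec(n\rho b).
$$
*The expectation of the remainder is also $O_\prec(n\rho b)$.*

*Proof.* Let $T$ fix $w$, send $u=\tau_j$ to $\tau_j+z_j\cdot a_j$, and be linear in $u$ between these points. Its derivative in $u$ is $1+\phi$, where on $(\tau_{j-1},\tau_j)$ the function $\phi$ equals $\phi_j=k(z_j\cdot a_j-z_{j-1}\cdot a_{j-1})$. We have
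$$
\|\phi\|_\infty+\sum_j\|\phi_{j+1}-\phi_j\|_\infty\le C\rho .\tag{5}
$$
The process $N'=T^{-1}N$ is Poisson with intensity $n(1+\phi)\mu$, and
$$
N\bar l_{\delta+a}=N'\bar l_\delta-n\mu(\phi\bar l_\delta)-n\{K(\delta+a)-K(\delta)\}+\tilde N'l_0-\tilde Nl_0+\tilde N'(l_{\delta+a}\circ T-l_\delta).\tag{6}
$$

We bound the last term uniformly on $C\mathcal K$. Both the map $T$ and the addition of $a$ move the $j$th surface of $\delta$ by $z_j\cdot a_j+O(\rho^2)$. The partitions $(C^\delta_j)$ and $(T^{-1}C^{\delta+a}_j)$ therefore differ by strips of width $O(\rho^2)=o(1/k)$. On the strips at the $j$th surface, $l_{\delta+a}\circ T-l_\delta=O(m_j+m_{j+1})$.

On $C^\delta_j\cap T^{-1}C^{\delta+a}_j$, regularity and (1) give
$$
\psi\circ T-\psi=\psi'_jz_j\cdot a_j+O(\rho m_j),\qquad\Lambda^{\delta+a}_j-\Lambda^\delta_j=\phi_j+\psi'_jz_j\cdot a_j+O(\rho m_j).
$$
Lemma 2, applied to these $O(k)$ pieces, yields
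$$
\tilde N'\Big(l_{\delta+a}\circ T-l_\delta+\sum_j\phi_j1_{C^\delta_j}\Big)\prec\sum_jm_j\big(1+\sqrt n\rho+\rho\sqrt{n/k}\big)\le C(1+k\varepsilon)\sqrt n\rho .
$$
With $\phi_{k+1}=0$, we have $\sum_j\phi_j1_{C^\delta_j}=\sum_j(\phi_j-\phi_{j+1})1\{u\le\tau_j+s_j\}$. By (5) and Lemma 2, its integral against $\tilde N'$ is $O_\prec(\sqrt n\rho)$. So the last term of (6) is $O_\prec(n\rho b)$.

Now use Lemma 1(b) in (6), and set $\Xi_a=\tilde N'l_0-\tilde Nl_0-n\nabla K(0)a$. Couple $N'$ with a copy $N^a$ of $N$ by Lemma 4(b), and apply that lemma to the weight $h\exp\{-n\mu(\phi\bar l_\delta)-n\mathcal Q(a,\delta)\}$. Its error is $O_\prec(n\rho b)$ by Lemma 1(d).

Finally, $\bar l_\delta$ is bounded on $\mathcal R$. The remainder therefore has second moment $O(n^2)$, and the exceptional event is negligible in expectation. $\square$

When $k\rho$ is below a small constant, we divide the sample space further. Choose $\rho'=O(\rho)$ such that $|s_j|\le\rho'$ on $C\mathcal K$. The *windows* are the sets $\{|u-\tau_j|\le2\rho'\}$ for $0<j<k$, and $\mathcal U$ is their union. The *cores* are $C_j^\circ=C^0_j\setminus\mathcal U$. Each core has length at least $1/(2k)$ in $u$, and is contained in $C^\delta_j$ for every $\delta\in C\mathcal K$. By (1),
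$$
\mu(1_{\mathcal U}l_\delta^2)\le Ck\rho\varepsilon_n^2 .\tag{7}
$$

**Lemma 6.** *Let $\kappa>0$. Suppose that $1\le h\le e^\Gamma$ on $2\mathcal K$ and $h=0$ elsewhere. Then $\Psi=\log\{Z_N(h)/Z_N(2\mathcal K)\}$ satisfies*
$$
\Psi-\mathbb E\Psi\prec(1+\Gamma+n^2r^3\rho)^{1/2}.
$$

*Proof.* Put $p_\delta=e^{l_\delta}$. Let $\Theta_h$ and $\Theta_1$ be the probability measures on $2\mathcal K$ proportional to $he^{Nl_\delta}$ and $e^{Nl_\delta}$. Then
$$D_x\Psi=\log\int p_\delta(x)\,d\Theta_h-\log\int p_\delta(x)\,d\Theta_1,$$
which is bounded. Recall that $n^2r^3=nk\varepsilon_n^2$. We first show that
$$
V:=n\mu(D\Psi)^2\prec1+\Gamma+nk\rho\varepsilon_n^2 .\tag{8}
$$
If $k\rho\ge c$, this follows from $\mu(p_\delta-1)^2\le C\varepsilon_n^2$. Otherwise (7) controls the contribution of the windows, and it remains to treat the cores.

Let $\Theta^\circ$ be the probability measure on $2\mathcal K$ proportional to $e^H$, where $H(\delta)=N(1_{\mathcal U^c}l_\delta)-n\mu(1_{\mathcal U^c}p_\delta)$. No surface enters a core, so $H$ is smooth, with
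$$
\nabla^2H[v,v]=-n\sum_j\mu\big(1_{C^\circ_j}p_\delta(\nabla\Lambda^\delta_jv)^2\big)-\sum_j(N-np_\delta\mu)\big(1_{C^\circ_j}\nabla^2\Lambda^\delta_j[v,v]\big).
$$
Here $\nabla\Lambda^\delta_jv=ke^{-\Lambda_j^\delta}(y_j\cdot v_j-y_{j-1}\cdot v_{j-1})$, with $y_j=g_w(w\cdot\theta_j)w$. By Lemma 1(a), the first term is at most $-cn\|v\|^2$. The second is $o(n)\|v\|^2$, w.o.p. and uniformly, by regularity, Lemma 2 and $\|p_\delta-1\|_\infty=o(1)$.

The map $\delta\mapsto1_{\mathcal U^c}p_\delta$ is $C$-Lipschitz from $\|\cdot\|$ to $L^2(\mu)$. By the transport inequality, the cores therefore contribute at most $C\{\mathrm{KL}(\Theta_h\|\Theta^\circ)+\mathrm{KL}(\Theta_1\|\Theta^\circ)\}$ to $V$.

Since $\mu p_\delta=1$, we have $\Theta_h\propto h\Upsilon\Theta^\circ$, where
$$\Upsilon_\delta=\exp\{N(1_{\mathcal U}l_\delta)-n\mu(1_{\mathcal U}(p_\delta-1))\}.$$
Jensen's inequality gives
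$$
\mathrm{KL}(\Theta_h\|\Theta^\circ)\le\log\frac{\int h^2\Upsilon^2d\Theta^\circ}{(\int h\Upsilon d\Theta^\circ)^2}\le2\Gamma+\log\int\Upsilon^2d\Theta^\circ+2\log\int\Upsilon^{-1}d\Theta^\circ .
$$
The process $\Upsilon$ is independent of $\Theta^\circ$, and
$$
\log\mathbb E\Upsilon_\delta^2=n\mu\big(1_{\mathcal U}(p_\delta-1)^2\big),\qquad\log\mathbb E\Upsilon_\delta^{-1}=n\mu\big(1_{\mathcal U}(p_\delta-1)^2/p_\delta\big).
$$
The same bounds apply to $\Theta_1$. Markov's inequality and (7) now prove (8).

Put $F=\Psi-\mathbb E\Psi$. The Poincaré inequality gives $\|F\|_{L^2}^2\le\mathbb EV$. Applied to $F^q$ and followed by Hölder's inequality, it gives
$$
\|F\|_{L^{2q}}^{2q}\le\|F\|_{L^q}^{2q}+q^2(\|F\|_{L^{2q}}+C)^{2q-2}\|V\|_{L^q}.
$$
By induction over powers of two, $\|F\|_{L^{2q}}\le C_q(1+\|V\|_{L^q}^{1/2})$. Since $V\le Cn$ always, (8) and Markov's inequality complete the proof. $\square$

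The last lemma gives a statistically undetectable change of the data that tilts the posterior by a linear functional. For a deterministic path $v$ with $\|v\|_*\le C$, define
$$
\mathcal L_v(\delta)=\frac1k\sum_jv_j^\top B_j\delta_j,\qquad B_j=\begin{cases}\mathbb E_W[\psi_j'^2z_jz_j^\top],&\kappa<1/3,\\2A_j,&\kappa\ge1/3.\end{cases}
$$

**Lemma 7.** *Let $t>0$ and suppose that, for fixed $\eta_0,\eta_1>0$,*
$$
n^{-1/2+\eta_0}\le\rho\le n^{-\eta_0}/k,\qquad\varepsilon^2\le n^{-\eta_0}\rho,\qquad t^2\rho\le n^{-\eta_1}r^3 .
$$
*There is a point process $N'$, coupled with $N$, whose law is at total variation distance $o(1)$ from that of $N$ and which has the following property. For each weight $h=1_{\mathcal K+a}e^{n\mathcal Q(a',\cdot)}$ with $\|a\|_*,\|a'\|_*\le C\rho$, w.o.p.*
$$
|\log Z_{N'}(h)-\log Z_N(he^{nt\mathcal L_v})|\le C(\log^2n+nt\rho\,k^{-c}).
$$
*The exponent $c>0$ depends only on $\kappa$ and $\eta_0$.*

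*Proof.* We change the intensity to $n(1+\phi)\mu$, where $\phi=0$ on the cores. On the $j$th window, $\phi$ equals a function $\phi_j(w)$ when $|u-\tau_j|\le\rho'$, and equals $-\phi_j(w)$ on the rest of the window. Integration over $u$ gives the exact identity
$$
\mu(\phi\bar l_\delta)=\sum_{0<j<k}\mathbb E_W\big[\phi_j(\Lambda^\delta_{j+1}-\Lambda^\delta_j)s_j\big].\tag{9}
$$
The two Poisson laws have Hellinger affinity $\exp\{-\frac n2\mu(\sqrt{1+\phi}-1)^2\}$, so their total variation distance is at most $(n\mu\phi^2)^{1/2}$. We may let $\phi_j$ depend on the data in the cores, by applying this bound and Lemma 4(b) conditionally on those data.

**Case $\kappa<1/3$.** Take $\phi_j=t\psi'_jz_j\cdot v_j$. Then $n\mu\phi^2\le Cnk\rho t^2\to0$.

Write $\Lambda^\delta_j=\Lambda^0_j+\hat\Lambda_j$. By (1), the terms in (9) involving $\Lambda^0$ sum to $t\mathcal L_v(\delta)+O(t\rho/k)$. After summation by parts, the other terms equal
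$$-\sum_j\mathbb E_W[\hat\Lambda_j(\phi_js_j-\phi_{j-1}s_{j-1})].$$
The two factors are $O(|\dot\delta_j|+\rho)$ and $O(t(|\dot\delta_j|+\rho)/k)$, so this sum is $O(t\varepsilon^2)$. Lemmas 4(b) and 1(d) give a total error of at most $C\log^2n+Cnt(\varepsilon^2+\rho/k)$, as required.

**Case $\kappa\ge1/3$.** Here we align $\phi$ with the jumps created by sampling noise. Put $\lambda=n/k$ and $\omega=\sqrt{k\rho}+\sqrt k\varepsilon$. We have
$$\varepsilon=\varepsilon_n\prec\lambda^{-1/2},\qquad\sqrt\lambda\prec k,\qquad r^3\prec\lambda^{-2},\qquad\omega\le n^{-c}.$$
Define
$$
\xi_j=\tilde N(z_j1_{C^\circ_j}),\qquad\zeta_j=v_j\cdot(\xi_j-\xi_{j+1}),\qquad\phi_j=t\zeta_j/k .
$$
W.o.p. $\max_j|\xi_j|\le\sqrt\lambda\log n$, and we set $\phi=0$ if this fails. Then $n\mu\phi^2\le C\lambda^2t^2\rho\log^2n\to0$ and $\|\phi\|_\infty\to0$. By (7), the second error term in Lemma 4(b) is $O_\prec(nt\rho\lambda^{-1/2})$.

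Let $J_j=\mathbb E_W[(\Lambda^0_{j+1}-\Lambda^0_j)z_j]=O(1/k)$ and
$$
R_j(\delta)=\zeta_j(J_j+A_{j+1}\dot\delta_{j+1}-A_j\dot\delta_j)-2A_jv_j .
$$
Uniformly on $C\mathcal K$ we have $k^{-1}\sum|R_j|^2\prec1$. By (1) and (9), also uniformly,
$$
\mu(\phi\bar l_\delta)=t\Big\{\mathcal L_v(\delta)+\frac1k\sum_jR_j\cdot\delta_j+O_\prec\big(\rho\sqrt\lambda(\varepsilon^2+\rho)\big)\Big\}.\tag{10}
$$
The last term in braces is $O_\prec(\rho\omega)$. We show in three steps that the middle term is small outside a negligible set of paths.

*Step 1: Gaussian comparison.* Uniformly on $C\mathcal K$,
$$
N\bar l_\delta=-\sum_j\xi_j\cdot\dot\delta_j-\frac\lambda2\sum_j\dot\delta_j^\top A_j\dot\delta_j+O_\prec(k\omega).\tag{11}
$$
Indeed, Lemma 1 bounds the error in the mean by $Cn(\varepsilon/k^2+\varepsilon\rho+\sqrt k\varepsilon^3)$. By (1) and Lemma 2, the centred error is $O_\prec(k\varepsilon\sqrt{n\rho})$ on the windows and $O_\prec(k\sqrt\lambda(\varepsilon^2+\rho))$ on the cores. Each of these is $O_\prec(k\omega)$.

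Let $\mathcal G$ be the Gaussian law on paths defined by the first two terms of (11). Under $\mathcal G$, the vectors $V_j=\lambda A_j\dot\delta_j+\xi_j$ are distributed as independent $\mathcal N(0,\lambda A_j)$ vectors conditioned on $\sum A_j^{-1}V_j=\sum A_j^{-1}\xi_j$. Their joint covariance is therefore at most $C\lambda I$, and they all have the same mean, $(\sum A_j^{-1})^{-1}\sum A_j^{-1}\xi_j$.

By Bernstein's inequality, all partial sums of the $A_j^{-1}\xi_j$ are $O(\sqrt n\log n)$ w.o.p. Hence the mean path $\hat\delta$ satisfies $\|\hat\delta\|_\infty=O(n^{-1/2}\log n)$ and $\|\hat\delta\|=O(\lambda^{-1/2}\log n)$. Under $\mathcal G$, the coordinates of $\delta_j$ have variance $O(1/n)$, and those of $\dot\delta_j$ have variance $O(1/\lambda)$. Thus $\mathcal G(\mathcal K)\ge1/2$ w.o.p. Cauchy–Schwarz, applied to the density of a Gaussian shift, gives
$$
\mathcal G(\mathcal K+a)\ge\tfrac14e^{-Cn\rho^2}.\tag{12}
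$$

*Step 2: block sums.* Divide the indices into consecutive blocks $I$ of length $\lceil k^{1/4}\rceil$, the last possibly shorter. Let
$$
\mathcal B=\Big\{\delta:\ \sum_I\Big|\sum_{j\in I}R_j\Big|>k^{8/9}+2k\omega^{1/3}\Big\}.
$$
Decompose
$$
R_j=\big[\zeta_jJ_j+\zeta_j(\xi_j-\xi_{j+1})/\lambda-2A_jv_j\big]+\zeta_j(V_{j+1}-V_j)/\lambda .
$$
The $\xi_j$ are independent and centred, with covariances $\lambda A_j(1+O(k\rho))$. So the bracketed terms, which do not involve $\delta$, are 1-dependent, have means $O(k\rho+1/k)$, and have moments $n^{o(1)}$ of every fixed order. By Rosenthal's inequality, the absolute values of their block sums total $O_\prec(k^{7/8}+k^2\rho)$.

Given the data, the other terms are centred Gaussian under $\mathcal G$. The total of their absolute block sums has $\mathcal G$-mean $O_\prec(k^{7/8})$. As a function of $(V_j/\sqrt\lambda)_j$, it is Lipschitz with constant $C\sqrt k\log n$. Gaussian concentration gives, w.o.p.,
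$$
\mathcal G(\mathcal B)\le\exp(-ck\omega^{2/3}/\log^2n).\tag{13}
$$

*Step 3: conclusion.* On the support of $h$, each of $\log h$, $nt\mathcal L_v$ and $n\mu(\phi\bar l_\delta)$ is $O_\prec(n\rho^2+nt\rho)$, and hence $O_\prec(k\omega)$. Since $\omega\le n^{-c}$, (11)–(13) show that w.o.p. $\mathcal B$ carries at most half of each of the integrals $Z_N(he^{n\mu(\phi\bar l_\delta)})$ and $Z_N(he^{nt\mathcal L_v})$.

Outside $\mathcal B$, replace $\delta_j$ by its value at the start of its block. The root mean square error of this replacement is at most $Ck^{-3/4}\|\delta\|$. Therefore
$$
\frac1k\sum_jR_j\cdot\delta_j\prec\rho(k^{-1/9}+\omega^{1/3})+k^{-3/4}\varepsilon .
$$
As $k^{-3/4}\varepsilon\prec k^{-1/4}n^{-1/2}\le k^{-1/4}\rho$, the claim follows from (10). $\square$

### Proof of Proposition 1(i)

We have $(k\varepsilon_n/(\sqrt n\,r))^3=k^2\varepsilon_n/\sqrt n$ and $(\varepsilon_n^2/r)^3=n\varepsilon_n^4/k$. Both are polynomially small when $1/5<\kappa<2/5$, as are $kr$ and $r/\varepsilon_n$. Thus, for some $c_1>0$ depending only on $\kappa$, and for every scale $\rho$,
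$$
n^{-1/2}\le b+k^{-2}\le n^{-c_1}r .\tag{14}
$$

Fix a small $\eta>0$, put $\rho_0=n^\eta r$, and let $\rho_0\le\rho\le\varepsilon_n$. Let $L(\delta)$ be any coordinate of any $\delta_j$, with either sign, and define $v$ by $\mathcal Q(v,\cdot)=L$. By Lemma 1(c), $\|v\|_*\le C$. Take $\sigma=c'\rho$, with $c'$ small enough that $\sigma v\in\mathcal K$, and put
$$
X=\log\frac{Z_N(1_{\mathcal K}e^{n\sigma L})}{Z_N(2\mathcal K)} .
$$
By Lemma 5 with $a=\sigma v$, the logarithm of the numerator equals
$$\log Z_{N^a}(\mathcal K-a)+\frac n2\mathcal Q(a,a)+\Xi_a+O_\prec(n\rho b).$$
Since $\mathcal K-a\subset2\mathcal K$, (14) gives $\mathbb EX\le Cn\sigma^2+o(n\rho^2)$.

Lemma 6 applies to $\Psi=\log(1+e^X)$, with $\Gamma\le Cn\rho^2$. It gives $\Psi-\mathbb E\Psi\prec n^{-\eta}n\rho^2$. So $|\Psi-\mathbb E\Psi|\le\Delta:=n^{-\eta/2}n\rho^2$ w.o.p.

If $\mathbb E\Psi>\Delta+1$, then w.o.p. $\Psi>1$, and hence $X\ge\Psi-1\ge\mathbb E\Psi-\Delta-1$. Because $\mathbb EX^2=O(n^2)$, this forces $\mathbb E\Psi\le\mathbb EX+\Delta+2$. In either case, w.o.p.,
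$$X\le\Psi\le Cn\sigma^2+o(n\rho^2).$$
For $c'$ small, Markov's inequality now gives
$$
Z_N\big(\mathcal K\cap\{L>\rho/(2\sqrt d)\}\big)\le e^{-cn\rho^2}Z_N(\mathcal R)\quad\text{w.o.p.}
$$
Sum over the choices of $L$ and over $\rho=2^i\rho_0\le\varepsilon_n$, $i\ge0$. With Lemma 3, we obtain
$$
Z_N(\mathcal R\setminus\tfrac12\mathcal K_{\rho_0})\le e^{-cn\rho_0^2}Z_N(\mathcal R)\quad\text{w.o.p.}\tag{15}
$$

Lemma 4(a), at the scale $\rho=\varepsilon_n$, transfers (15) to the posterior on $\{\|\delta\|\le\varepsilon_n\}$. The error in the exponent is $O_\prec(\sqrt n\,r)$, which is $o(n\rho_0^2)$ w.o.p. With Lemma 3, this shows that $\Pi_n(\mathcal K_{\rho_0})\to1$. As $\eta$ is arbitrarily small, (i) follows. $\square$

### Proof of Propositions 1(ii) and 2

Let $L(\delta)=\mathbf c\cdot\delta_{k\tau}$, and define $v$ by $\mathcal Q(v,\cdot)=L$. Then $\|v\|_*\le C$. Cauchy–Schwarz for $\mathcal Q$, applied to $v$ and the path $\tau_j(1-\tau_j)\mathbf c$, gives $L(v)=\mathcal Q(v,v)\ge c$. Since $\max_j|\dot v_j|\le C$, we have $|v_j|\ge c$ for $\tau_j$ in a fixed neighbourhood of $\tau$. On a small enough neighbourhood the $B_j$ are uniformly positive definite, by (H1) and, when $\kappa<1/3$, by (N) and continuity. Therefore
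$$
\mathcal L_v(v)\ge c .\tag{16}
$$

For a small $\eta>0$, take
$$
\rho=n^\eta r,\qquad t=n^{-\eta}r,\qquad\sigma=n^{-2\eta}r .
$$
Lemma 7 applies with $\eta_0$ independent of $\eta$. By (14), the errors in Lemmas 4(a), 5 and 7 are w.o.p. at most $n^{-c_2}nr\rho$, where $c_2>0$ depends only on $\kappa$. The same bound holds for $|\mathbb E\Xi_a|$. For $\eta$ small enough, these quantities are at most $n\sigma^2$, and $n\sigma^2\to\infty$.

For $\|a\|_*\le Cr$, put $\Phi_N(a)=\log Z_N(1_{\mathcal K}e^{n\mathcal Q(a,\cdot)})$. On $2\mathcal K$ the exponent $n\mathcal Q(a,\cdot)$ is $O(nr\rho)=o(n\rho^2)$. By (15), replacing $\mathcal K$ by any set between $\frac12\mathcal K$ and $2\mathcal K$ therefore changes $\Phi_N(a)$ by $o(1)$, w.o.p. For $\|a\|_*,\|a'\|_*\le Cr$, Lemma 5 then gives
$$
\Phi_N(a+a')=\Phi_{N^a}(a')+n\mathcal Q(a,a')+\frac n2\mathcal Q(a,a)+\Xi_a+O(n\sigma^2).\tag{17}
$$
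This holds w.o.p., and in expectation because the remainder has polynomially bounded second moment.

*The posterior is narrow.* Define
$$\hat L^\pm(N)=\pm\frac{\Phi_N(\pm\sigma v)-\Phi_N(0)}{n\sigma}.$$
Convexity gives $\hat L^+\ge\hat L^-$, and (17) with $a'=0$ gives $\mathbb E(\hat L^+-\hat L^-)\le C\sigma$. By Markov's inequality and Lemma 4(a), w.o.p.
$$
\Pi_n(\mathcal K\cap\{L>\hat L^++3\sigma\})\le e^{-n\sigma^2},
$$
and the same bound holds for $\{L<\hat L^--3\sigma\}$. As $\Pi_n(\mathcal K)\to1$, the posterior of $L$ concentrates on an interval of length $O_P(\sigma)$ that contains $\hat L^+$.

*Its location is not close to zero.* Define $a$ by $\mathcal Q(a,\cdot)=t\mathcal L_v$. Then $\|a\|_*\le Ct$ by Lemma 1(c). For the process $N'$ of Lemma 7 and for $a'\in\{0,\sigma v\}$, we have $\Phi_{N'}(a')=\Phi_N(a+a')+O(n\sigma^2)$ w.o.p. Subtracting the two instances of (17) gives
$$
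\hat L^+(N')=\hat L^+(N^a)+t\mathcal L_v(v)+O(\sigma).
$$
By (16), this is at least $\hat L^+(N^a)+3c_3t$ for some $c_3>0$. The process $N^a$ has the law of $N$, and the law of $N'$ is within $o(1)$ of it in total variation. Hence
$$
\mathbb P(\hat L^+\ge-c_3t)\le\mathbb P(\hat L^+>c_3t)+o(1),
$$
that is, $\mathbb P(|\hat L^+|\le c_3t)\to0$.

Since $\sigma=o(t)$, the posterior of $L$ concentrates on an interval of length $O_P(\sigma)$ which, with probability tending to one, is at distance at least $c_3t/2$ from zero. Here $t=n^{-\gamma-\eta+o(1)}$ and $\eta$ is arbitrarily small, which proves Proposition 1(ii). With probability tending to one, this interval contains the equal-tailed credible interval for $L$. Any one admissible value of $\eta$ then gives Proposition 2. $\square$

### Proof of Proposition 3

It suffices to consider small $\eta>0$. Put
$$
\rho=n^{-\eta}\min(r,1/k),\qquad t=n^{-\eta/4}r^{3/2}\rho^{-1/2}=n^{\eta/4}\max(r,\ k\varepsilon_n/\sqrt n).
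$$
Then $\rho=n^{-\max(\gamma,\kappa)-\eta+o(1)}$, which is polynomially larger than $n^{-1/2}$.

The ratio $\varepsilon^2/\rho$ is polynomially small. For $\kappa\le1/5$, it is at most $4k^2\rho\le n^{-\eta+o(1)}$. For $\kappa>1/5$, we use $\varepsilon_n^2\le n^{-c}\min(r,1/k)$. Thus $k\varepsilon^2\to0$, Lemma 7 applies, and
$$
b+\rho\le Cn^{-\eta/4}t .\tag{18}
$$

It is enough to prove that $\Pi_n(\mathcal K)\to0$. Indeed, for $\kappa\le1/5$ we have $2k\rho\le\varepsilon_n$, so $\mathcal K=\{\mathrm{Err}\le\rho\}$. For $\kappa>1/5$, the difference between these two sets has vanishing posterior mass by Lemma 3.

Take $v_j=\tau_j(1-\tau_j)(1,\dots,1)$. Then $\mathcal L_v(v)$ is a Riemann sum with a positive limit. When $\kappa<1/3$, this uses $z_j\cdot(1,\dots,1)\ge c$ and the fact that $\partial_u\psi(w,\cdot)\equiv0$ forces $f^*_w=g_w$. Choose $a=C'\rho v$, with $C'$ so large that
$$
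\Gamma:=nt\mathcal L_v(a)\ge10\,nt\sup_{\mathcal K}|\mathcal L_v| .
$$
Then $\Gamma\asymp nt\rho\ge n^{\eta/4}$. Fix an integer $m$, and put $F_i(N)=\log Z_N(\mathcal K+ia)$ for $|i|\le2m$.

We first show that near ties are unlikely. By Lemma 7, w.o.p.,
$$
|F_i(N')-F_i(N)-i\Gamma|\le\Gamma/10+o(\Gamma).
$$
For $i\ne0$, passing from $N$ to $N'$ therefore moves $F_i-F_0$ by more than $\Gamma/2$, in the direction of the sign of $i$. The two laws are at total variation distance $o(1)$. As in the preceding proof, it follows that
$$
\mathbb P(|F_i-F_0|\le\Gamma/4)\to0 .\tag{19}
$$

Next, Lemma 5, Lemma 1(c) and (18) show that, for $|i|,|j|\le m$, w.o.p.
$$
F_{i+j}(N)-F_i(N)=F_j(N^{ia})-F_0(N^{ia})+o(\Gamma).
$$
Let $E$ be the event that $F_j<F_0-\Gamma/4$ for all $0<|j|\le m$. Suppose that $0\le i\le m$ and that $E$ occurs for $N^{ia}$. Then, outside a negligible event, $F_i(N)$ is the strict maximum of $F_0(N),\dots,F_m(N)$. These $m+1$ possibilities are disjoint, and every $N^{ia}$ has the law of $N$. Therefore
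$$\mathbb P(E)\le\frac1{m+1}+o(1).$$

With (19), we conclude that, with probability at least $m/(m+1)-o(1)$, some $F_j$ exceeds $F_0+\Gamma/4$. On this event, Lemma 4(a) and (18) give, outside a further negligible event,
$$\Pi_n(\mathcal K)\le e^{-\Gamma/5}\,\Pi_n(\mathcal K+ja)\le e^{-\Gamma/5}.$$
Since $m$ is arbitrary, $\Pi_n(\mathcal K)\to0$ in probability. $\square$
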